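# A One-Induction Proof of Supervisor Localization for Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the supervisor localization theorem of Zhang, Cai, Gan, Wang and Wonham for timed discrete-event systems. The theorem says that local preemptors and controllers, built from arbitrary preemption and control covers of a reachable monolithic supervisor, reproduce its closed and marked behavior. The original proof establishes four language inclusions separately. We treat marking as permission for one extra symbol and obtain all four from a single induction. The statement about closed behavior needs no further assumption. For marked behavior we assume either that some event is prohibitible, as the original proof tacitly does, or that the supervisor inherits its marking from the plant. An example shows that the statement can fail when neither holds.

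## 1 Introduction

Supervisor localization was introduced by Cai and Wonham [2] to distribute a monolithic supervisor among the agents of a discrete-event system (DES). It builds on the control covers of supervisor reduction [10,11], whose ancestors are the closed covers of Paull and Unger [7]. Zhang, Cai, Gan, Wang and Wonham [13] carried the method over to the timed DES (TDES) of Brandin and Wonham [1], where a supervisor can also preempt the clock by forcing an event. Their main theorem states that the resulting local generators are jointly equivalent to the monolithic supervisor. The timed theory also appears in the monograph [4], and is extended to partial observation in [12].

In this paper we simplify the proof of that theorem. In [13] its two equalities are split into four inclusions. One is proved by an induction with three cases. The clock case ranges over all forcible events and has three subcases, and the prohibitible case has two. The other three inclusions are proved in an appendix, and the correspondence between local and monolithic runs is set up or recalled in four places.

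The same four-inclusion scheme is used for supervisor reduction in [9] and for localization under partial observation in [14]. The most concise related argument we know is that of Cai and Wonham [3, Theorem 2], which compares a supervisor state directly with a cell containing it. We use this comparison too. Their result, however, is untimed, and concerns a state-based equivalence rather than equality of languages. We also use the observation that a preemptor matters only when its own forcible event is enabled, which is built into the definitions of [12].

Our contribution is a proof with one invariant and one induction. The supervisor's state always lies in the current cell of every local generator. Hence whatever the supervisor permits is permitted by all of them, and whatever it withholds from the plant is withheld by one that we can name in advance. Naming that generator removes the subcases and the argument over all forcible events. Treating marking as a symbol removes the separate arguments for the marked languages. The devices themselves are standard: the invariant is a bisimulation [6], a termination symbol is familiar from process algebra [5], and a veto by one supervisor is the principle of conjunctive decentralized control [8]. No result from these works is assumed in the proof.

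The proof covers every choice allowed by the construction of [13]. For the marked equality it needs a prohibitible event, unless the supervisor inherits the plant's marking. This proviso is missing from the statement in [13], and we show that it cannot simply be dropped.

Section 2 recalls the TDES setting and Section 3 states the localization problem. Section 4 gives the construction, the theorem and its proof. Section 5 examines a small example, and Section 6 concludes.

## 2 Preliminaries on Timed Discrete-Event Systems

A *generator* is a deterministic automaton $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with a partial transition function. We write $\delta(q,s)!$ when $\delta(q,s)$ is defined, and $\epsilon$ for the empty string. The *closed* and *marked behaviors* are

$$L(\mathbf G)=\{s\in\Sigma^*\mid\delta(q_0,s)!\},\qquad L_m(\mathbf G)=\{s\in L(\mathbf G)\mid\delta(q_0,s)\in Q_m\}.$$

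In the model of [1], an activity automaton over $\Sigma_{act}$, with time bounds on its events, gives rise to a plant $\mathbf G$ over $\Sigma=\Sigma_{act}\,\dot\cup\,\{tick\}$. The timers play no role in the proof, so $\mathbf G$ may be any generator over this alphabet. Two possibly overlapping subsets of $\Sigma_{act}$ are given: the *prohibitible* events $\Sigma_{hib}$ and the *forcible* events $\Sigma_{for}$. The events of $\Sigma_u=\Sigma_{act}-\Sigma_{hib}$ are *uncontrollable*.

A language $K\subseteq L(\mathbf G)$, with prefix closure $\overline K$, is *controllable* if $s\in\overline K$ and $s\sigma\in L(\mathbf G)$ imply $s\sigma\in\overline K$ in each of two situations:

- $\sigma\in\Sigma_u$;
- $\sigma=tick$ and no $\alpha\in\Sigma_{for}$ has $s\alpha\in\overline K$.

Given a specification $E\subseteq\Sigma^*$, let $K$ be the supremal controllable sublanguage of $E\cap L_m(\mathbf G)$, assumed nonempty. The *monolithic supervisor* is a generator $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ with $L_m(\mathbf{SUP})=K$ and $L(\mathbf{SUP})=\overline K$. As usual, all its states are taken to be reachable. Thus

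$$L(\mathbf{SUP})\subseteq L(\mathbf G),\qquad L_m(\mathbf{SUP})\subseteq L_m(\mathbf G). \tag{1}$$

In contrapositive form, controllability says that if $x=\xi(x_0,s)$ and $s\sigma\in L(\mathbf G)-L(\mathbf{SUP})$, then

$$\sigma\in\Sigma_{hib},\quad\text{or}\quad \sigma=tick\ \text{ and }\ \xi(x,\alpha)!\ \text{ for some }\alpha\in\Sigma_{for}. \tag{2}$$

## 3 Formulation of Localization Problem

The aim is to replace $\mathbf{SUP}$ by a *local preemptor* $\mathbf{LOC}^P_\alpha$ for each $\alpha\in\Sigma_{for}$ and a *local controller* $\mathbf{LOC}^C_\beta$ for each $\beta\in\Sigma_{hib}$. An event of both kinds receives one of each. We call all of these the *local generators*.

Each local generator $\mathbf H$ has an alphabet $\Sigma_{\mathbf H}\subseteq\Sigma$. Let $P_{\mathbf H}:\Sigma^*\to\Sigma_{\mathbf H}^*$ erase the other events, and put

$$L(\mathbf{LOC})=\bigcap_{\mathbf H}P_{\mathbf H}^{-1}L(\mathbf H),\qquad L_m(\mathbf{LOC})=\bigcap_{\mathbf H}P_{\mathbf H}^{-1}L_m(\mathbf H), \tag{3}$$

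where an empty intersection is $\Sigma^*$. The local generators are required to be *control equivalent* to $\mathbf{SUP}$, meaning that

$$L(\mathbf G)\cap L(\mathbf{LOC})=L(\mathbf{SUP}), \tag{4}$$

$$L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf{SUP}). \tag{5}$$

These two equalities are what the main theorem of [13] asserts. The separate question of which events each local generator may block is taken up in Remark 5.

## 4 Procedure of Supervisor Localization

Sections 4.1 and 4.2 restate the construction of [13]. For $\sigma\in\Sigma$ define $E_\sigma,D_\sigma:X\to\{0,1\}$ by

- $E_\sigma(x)=1$ iff $\xi(x,\sigma)!$;
- $D_\sigma(x)=1$ iff $E_\sigma(x)=0$ and $s\sigma\in L(\mathbf G)$ for some $s$ with $\xi(x_0,s)=x$.

A *cover* is a family $\{X_i\mid i\in I\}$ of nonempty subsets of $X$, called *cells*, with union $X$. Write

$$\xi(X_i,\sigma)=\{\xi(x,\sigma)\mid x\in X_i,\ \xi(x,\sigma)!\}.$$

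The cover is *closed* if each set $\xi(X_i,\sigma)$ is contained in some cell.

### 4.1 Localization of Preemptive Action

Let $\alpha\in\Sigma_{for}$, and put $F_\alpha(x)=E_\alpha(x)\,D_{tick}(x)$.

**Definition 1.** A *preemption cover* for $\alpha$ is a closed cover in which all states $x,x'$ sharing a cell satisfy

$$F_\alpha(x)\,E_{tick}(x')=0. \tag{6}$$

Such a cover yields $\mathbf{LOC}^P_\alpha$ in three steps. Wherever there is a choice, it is made arbitrarily.

**(Step 1)** The states are the indices $i\in I$, which we also refer to as cells. The initial state is a cell containing $x_0$. A cell is marked iff it meets $X_m$.

**(Step 2)** For $\sigma\in\Sigma$, the transition $\zeta'(i,\sigma)$ is defined iff $\xi(X_i,\sigma)\neq\emptyset$. Its value is then some $j$ with $\xi(X_i,\sigma)\subseteq X_j$.

**(Step 3)** The alphabet consists of $\alpha$, $tick$, and every event labeling a transition of $\zeta'$ that is not a selfloop. The transition function is $\zeta'$ restricted to this alphabet.

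### 4.2 Localization of Disabling Action

Let $\beta\in\Sigma_{hib}$. Define $M,T:X\to\{0,1\}$ by

- $M(x)=1$ iff $x\in X_m$;
- $T(x)=1$ iff $\xi(x_0,s)=x$ for some $s\in L_m(\mathbf G)$.

By reachability and (1), $M(x)=1$ implies $T(x)=1$.

**Definition 2.** A *control cover* for $\beta$ is a closed cover in which all states $x,x'$ sharing a cell satisfy

$$D_\beta(x)\,E_\beta(x')=0, \tag{7}$$

$$T(x)=T(x')\ \Rightarrow\ M(x)=M(x'). \tag{8}$$

Such a cover yields $\mathbf{LOC}^C_\beta$ by the same three steps, with $\beta$ in place of $\alpha$ and $tick$ in Step 3.

### 4.3 Main Result

**Theorem 3** (the main theorem of [13], with the proviso on marking added). *Let the local generators be obtained by Steps 1–3 from arbitrary preemption and control covers of $\mathbf{SUP}$. Then (4) holds. If $\Sigma_{hib}\neq\emptyset$, or if $L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf G)$, then (5) holds as well.*

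The proof of (5) in the appendix of [13] works with a control cover, so it too requires $\Sigma_{hib}\neq\emptyset$. Section 5 shows that (5) is false if the proviso is omitted.

*Proof of Theorem 3.* At every state of each local generator, add a selfloop for each event outside its alphabet. It then generates and marks exactly the inverse images in (3). So the left sides of (4) and (5) are the behaviors of the *closed loop*, in which $\mathbf G$ and all the local generators run in parallel.

Say that a state *permits* an event if the event is defined there, and that it *permits* the extra symbol $\#$ if it is marked. The closed loop permits a symbol exactly when all its components do. For a state $i$ of a local generator $\mathbf H$, Steps 1–3 say the following.

- **(A)** If some $x\in X_i$ permits $\sigma$, then so does $i$. If moreover $\sigma$ is an event, it takes $i$ to a cell containing $\xi(x,\sigma)$. (Step 3 deleted only selfloops, which have been restored.)
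- **(B)** If $\sigma\in\Sigma_{\mathbf H}\cup\{\#\}$ and no state of $X_i$ permits $\sigma$, then neither does $i$.

Call a string $s$ *aligned* if both $\mathbf{SUP}$ and the closed loop generate it, and $x=\xi(x_0,s)$ lies in the current cell of every local generator. By Step 1, $\epsilon$ is aligned. Let $s$ be aligned and let $\sigma\in\Sigma\cup\{\#\}$.

*If $x$ permits $\sigma$, then so does the closed loop*, by (1) and (A). When $\sigma$ is an event, (A) also shows that $s\sigma$ is aligned.

*If $x$ does not permit $\sigma$, then neither does the closed loop.* We may assume that $\mathbf G$ permits $\sigma$ after $s$. By (2), one of the following rows applies.

| Symbol $\sigma$ | What $s$ witnesses | Generator | For all $x'$ in its current cell |
|---|---|---|---|
| prohibitible | $D_\sigma(x)=1$ | $\mathbf{LOC}^C_\sigma$ | $E_\sigma(x')=0$, by (7) |
| $tick$, with a forcible $\alpha$ defined at $x$ | $F_\alpha(x)=1$ | $\mathbf{LOC}^P_\alpha$ | $E_{tick}(x')=0$, by (6) |
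| $\#$ | $T(x)=1,\ M(x)=0$ | any $\mathbf{LOC}^C_\beta$ | $M(x')=0$, by (8) |

In the last row, a marked $x'$ would have $T(x')=1=T(x)$ and $M(x')\neq M(x)$. This row is needed only for (5), and the proviso ensures that either a controller exists or the row never applies. In each row, (B) shows that the named generator does not permit $\sigma$.

Thus after an aligned string, $\mathbf{SUP}$ and the closed loop permit the same symbols, and each permitted event gives another aligned string. By induction on length, every string generated by either is aligned. This gives (4), and $\sigma=\#$ gives (5). $\square$

The table also shows what can be relaxed.

**Remark 4.** Of $\mathbf{SUP}$ the proof uses only reachability, (1) and (2). Any generator with these properties can therefore be localized, even if it is blocking or not maximally permissive. Condition (8) is needed for just one of the covers, which may be a preemption cover. Imposing it on one preemption cover thus restores (5) when no event is prohibitible.

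**Remark 5.** In [13, Section 3] a local controller is meant to block only its own event, and a local preemptor to block $tick$ only where its own event is defined. The proof there does not address these properties, and Steps 1–3 do not guarantee them (see Section 5). They can be arranged by adding selfloops:

- in $\mathbf{LOC}^C_\beta$, for every event other than $\beta$, wherever that event is undefined;
- in $\mathbf{LOC}^P_\alpha$, for $tick$, wherever $tick$ is undefined and the cell has no state with $F_\alpha=1$.

Then $\mathbf{LOC}^C_\beta$ blocks only $\beta$. Also, $\mathbf{LOC}^P_\alpha$ blocks $tick$ only at cells containing a state with $F_\alpha=1$, and $\alpha$ is defined at those cells. Theorem 3 still holds, because neither (A) nor the instances of (B) used for the table are affected. The string form of the preemptor condition in [13] asks in addition that $\alpha$ be eligible in the plant. We do not claim this, and Section 5 shows that it too can fail for Steps 1–3.

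## 5 Case Study: A Two-Event Plant

Take the activity automaton $0\xrightarrow{a}1\xrightarrow{b}2$, with time bounds $(0,\infty)$ on both events. The TDES $\mathbf G$ is this chain with a $tick$ selfloop at each state. Mark all three states, and let $\Sigma_{for}=\{a,b\}$.

First let $\Sigma_{hib}=\{a,b\}$ and $E=tick.a.b.tick^*$. This language is controllable, and we may take $\mathbf{SUP}$ to be

$$x_0\xrightarrow{tick}x_1\xrightarrow{a}x_2\xrightarrow{b}x_3,$$

with a $tick$ selfloop at the only marked state $x_3$. All three rows of the table occur. Whatever covers are chosen, $\mathbf{LOC}^C_a$ withholds $a$ at $x_0$, $\mathbf{LOC}^P_a$ withholds $tick$ at $x_1$, and $\mathbf{LOC}^P_b$ withholds $tick$ at $x_2$. Both controllers withhold $\#$ at $x_0$, $x_1$ and $x_2$.

If every cover consists of singletons, each local generator is a copy of $\mathbf{SUP}$. Then $\mathbf{LOC}^C_b$ blocks $a$ at $x_0$, and $\mathbf{LOC}^P_a$ blocks $tick$ at $x_2$, where $a$ is defined neither in it nor in the plant. So the properties in Remark 5 are not consequences of the construction.

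Next let $\Sigma_{hib}=\emptyset$ and $E=\Sigma^*-\{\epsilon\}$. The language $E\cap L_m(\mathbf G)$ has closure $L(\mathbf G)$, so it is controllable and equals $L_m(\mathbf{SUP})$. Since $tick$ is never preempted, $\{X\}$ is a preemption cover for both $a$ and $b$. The two resulting preemptors each have a single, marked state, and there are no controllers. Hence $\epsilon\in L_m(\mathbf G)\cap L_m(\mathbf{LOC})$, while $\epsilon\notin L_m(\mathbf{SUP})$. So (5) can fail without the proviso of Theorem 3.

## 6 Conclusions

We have proved the timed localization theorem of [13] by a single induction that keeps the supervisor's state inside the current cell of every local generator. Disabling, preemption and marking differ only in which local generator is responsible for a refusal. This also explains the proviso on marked behavior: when no event is prohibitible, the original construction makes no generator responsible for marking.

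## References

[1] B.A. Brandin and W.M. Wonham. Supervisory control of timed discrete-event systems. *IEEE Trans. Automatic Control*, 39(2):329–342, 1994.

[2] K. Cai and W.M. Wonham. Supervisor localization: a top-down approach to distributed control of discrete-event systems. *IEEE Trans. Automatic Control*, 55(3):605–618, 2010.

[3] K. Cai and W.M. Wonham. Supervisor localization of discrete-event systems based on state tree structures. arXiv:1306.5441, 2013.

[4] K. Cai and W.M. Wonham. *Supervisor Localization: A Top-Down Approach to Distributed Control of Discrete-Event Systems*. LNCIS 459, Springer, 2016.

[5] C.A.R. Hoare. *Communicating Sequential Processes*. Prentice Hall, 1985.

[6] D. Park. Concurrency and automata on infinite sequences. In *Theoretical Computer Science*, LNCS 104, pages 167–183. Springer, 1981.

[7] M.C. Paull and S.H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Trans. Electronic Computers*, EC-8(3):356–367, 1959.

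[8] K. Rudie and W.M. Wonham. Think globally, act locally: decentralized supervisory control. *IEEE Trans. Automatic Control*, 37(11):1692–1708, 1992.

[9] R. Su. What information really matters in supervisor reduction? arXiv:1608.04104, 2016.

[10] R. Su and W.M. Wonham. Supervisor reduction for discrete-event systems. *Discrete Event Dynamic Systems*, 14(1):31–53, 2004.

[11] A.F. Vaz and W.M. Wonham. On supervisor reduction in discrete-event systems. *International Journal of Control*, 44(2):475–491, 1986.

[12] R. Zhang and K. Cai. Supervisor localization of timed discrete-event systems under partial observation and communication delay. arXiv:1603.02023, 2016.

[13] R. Zhang, K. Cai, Y. Gan, Z. Wang and W.M. Wonham. Supervision localization of timed discrete-event systems. *Automatica*, 49(9):2786–2794, 2013. arXiv:1305.1439.

[14] R. Zhang, K. Cai and W.M. Wonham. Supervisor localization of discrete-event systems under partial observation. arXiv:1509.05498, 2015.
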